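# Sharp error bounds and Hilbert space convergence for the hybrid Kaczmarz–Conjugate Gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popa's hybrid Kaczmarz–Conjugate Gradient algorithm (KECG) solves inconsistent least squares problems by row operations. Its known error bound is $\alpha^k$ times a factor that is linear in the iteration number $k$ and can be quadratic in the condition number $\kappa$. We determine the worst-case factor, over matrices of all sizes, up to absolute constants. It is at most of order $\sqrt{1+\ln\kappa}+k/\kappa$. We also prove strong convergence in Hilbert space for operators whose range need not be closed. Here a least squares solution must exist, the row schedule must solve consistent problems, and one of two further conditions must hold: logarithmic smoothness of the solution of order greater than $1/2$, or a bound on the normalized use of each block of rows. The order $1/2$ is sharp, and without a further condition even the cyclic two-block algorithm can diverge. The main tool is a comparison of the length of the CG trajectory with that of the gradient flow.

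*2020 MS Classification:* 65F10, 65F20, 65J20

*Key words and phrases:* extended Kaczmarz algorithm, Conjugate Gradient method, inconsistent least squares problems, path length, ill-posed problems

## 1 Introduction

Algebraic methods for image reconstruction lead to problems

$$\|Ax-b\|=\min! \tag{1}$$

in which the rows of $A$ are cheap to generate, the columns are not, and noise moves $b$ out of the range $R(A)$. Kaczmarz's method needs only rows, but in general it misses the solutions of (1). The Kaczmarz Extended algorithm (KE) [15] corrects $b$ by a second iteration, which uses columns. In [16] Popa replaced that iteration by a Conjugate Gradient (CG) iteration and obtained the row-action algorithm KECG.

Let $x_{LS}$ be the minimal norm solution of (1), $P$ the orthogonal projection onto $N(A)^\perp$, and $x^*=(I-P)x^0+x_{LS}$. For a matrix with extreme nonzero singular values $\sigma_1,\sigma_r$, put $\kappa=\sigma_1/\sigma_r$ and $\delta=(\kappa-1)/(\kappa+1)$. Write a cyclic Kaczmarz sweep as $x\mapsto Qx+Fb$. The main theorem of [16] (Theorem 3) states that the KECG iterates converge to $x^*$, and its proof gives

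$$\|x^k-x^*\|\le\alpha^k\Big(\|x^0-x^*\|+k\,\frac{\|F\|\,\|A^Tb\|}{\sigma_r}\Big),\qquad \alpha=\max\{\|QP\|,\delta\}. \tag{2}$$

The coefficient of $k$ can equal $\kappa^2\|x_{LS}\|$, already for $A=\operatorname{diag}(\kappa,1)$. Later work on extended Kaczmarz methods treats random [19], almost cyclic and maximal residual [14] selection rules. The bound for cyclic KE in [17] again contains the factor $k\|F\|$. These results concern matrices and particular selection rules. We know of no sharp or infinite-dimensional result for KECG.

We strengthen the theorem of [16] in two directions.

First, we replace (2) by

$$\|x^k-x^*\|\le\alpha^k\big(\|Px^0\|+64\,W\|x_{LS}\|\big),\qquad W=\sqrt{\min\{k,\,1+\ln\kappa\}}+(1-\alpha)\sum_{j=0}^{k-1}\Big(\frac\delta\alpha\Big)^j. \tag{3}$$

The second term of $W$ is at most $2k/\kappa$, and it is at most $1$ when $\alpha\ge(1+\delta)/2$. The estimate allows the order of the rows and the relaxation parameters to change in every iteration, provided that each sweep has norm at most $\alpha\in[\delta,1]$ on $N(A)^\perp$ (Theorem 2). For every $k$, $\kappa>1$ and $\alpha\in[\delta,1)$, the cyclic algorithm attains it up to an absolute constant on some matrix with $k+1$ columns (Theorem 3). So neither $\alpha$ nor the order of $W$ can be improved in terms of these parameters.

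Second, we treat operators with non-closed range, for which $\delta$ degenerates to $1$ and (2) gives nothing. Suppose that (1) has a solution. Then the cyclic algorithm still converges if there are finitely many blocks of rows, each with closed range. If $x_{LS}$ has logarithmic smoothness of order $s>1/2$, then KECG converges for every schedule with which Kaczmarz's method solves consistent problems (Theorem 1). This fails for $s=1/2$. Without additional hypotheses, convergence can fail even for two blocks used cyclically (Theorem 4).

The proofs rest on the fact that the CG trajectory is at most twice as long as the gradient flow trajectory. For the flow itself, the order $\sqrt{\ln\kappa}$ of the length is due to Gupta, Balakrishnan and Ramdas [5]. Our comparison uses Nemirovskii's argument [13] and the interpolated residual polynomials of Hucker and Reiß [8]. In [9] these polynomials are used to compare the prediction errors of CG and of the flow. We have not found the comparison of lengths in the literature.

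Section 2 describes the algorithm, Section 3 studies the CG trajectory, Section 4 proves the convergence results, and Section 5 contains the examples.

## 2 The Kaczmarz and Generalized CG steps

Let $X$ and $Y=\bigoplus_iY_i$ be real Hilbert spaces, with finitely or countably many summands. Let $A=(A_i):X\to Y$ be bounded and nonzero. Throughout, (1) is assumed to have a solution and the arithmetic is exact. Put $M=A^*A$, so that $Mx_{LS}=A^*b$, and let $\Pi_i$ be the orthogonal projection onto $N(A_i)^\perp$. For a right hand side $\beta=Az$, the relaxed Kaczmarz step is

$$f_i(\omega;\beta;x)=x-\omega A_i^\dagger(A_ix-\beta_i)=x-\omega\Pi_i(x-z). \tag{4}$$

If $Y_i=\mathbb R$, this is the usual step with one row.

A *schedule* assigns to each $k\ge1$ a finite list $\mathcal I_k$ of pairs $(i,\omega)$ with $\omega\in[0,2]$. Repetitions are allowed. Let $Q_k$ be the product of the operators $I-\omega\Pi_i$, applied in the order of $\mathcal I_k$, and let $Q_{k,j}=Q_k\cdots Q_j$. These operators have norm at most $1$, fix $N(A)$ and commute with $P$.

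The schedule is *admissible* if $Q_{k,j}\to I-P$ strongly as $k\to\infty$, for every $j$. This means that Kaczmarz's method, started at any iteration, solves consistent problems. Two standard examples are:

- cyclic sweeps through finitely many blocks, with a fixed $\omega\in(0,2)$ [12, §V.3];
- for matrices, any schedule that uses every row infinitely often, with $\omega$ in a compact subset of $(0,2)$ [1].

**Algorithm KECG.** Let $x^0\in X$ and $y^0=b$. For $k=1,2,\dots$:

1. Let $y^k$ be the $k$-th iterate of the Generalized CG method (CG for the normal equations, without restarts) for $A^*y=0$.
2. Put $b^k=b-y^k$.
3. Obtain $x^k$ from $x^{k-1}$ by applying $f_i(\omega;b^k;\cdot)$ for the pairs in $\mathcal I_k$.

For a matrix and cyclic sweeps this is the algorithm of [16], including its relaxed version.

Let $\mathcal K_k=\operatorname{span}\{A^*b,\dots,M^{k-1}A^*b\}\subset N(A)^\perp$. The vector $y^k$ minimizes $\|A^*y\|$ over $b+A\mathcal K_k$. Hence

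$$b^k=Az^k,\qquad z^k=\arg\min_{z\in\mathcal K_k}\|M(x_{LS}-z)\|,$$

so $z^k$ is the LSMR iterate [3]. We also need the usual CG iterate $w^k$, which minimizes $\|A(x_{LS}-w)\|$ over $\mathcal K_k$. Put

$$r^k=M(x_{LS}-w^k),\qquad \phi_k=\|A(x_{LS}-w^k)\|^2,\qquad \rho_k=\|M(x_{LS}-z^k)\|.$$

Write $\Delta z^k=z^{k+1}-z^k$ and $\Delta w^k=w^{k+1}-w^k$. Let $d\le\infty$ be the first index with $r^d=0$. For $k\ge d$ we have $z^k=w^k=x_{LS}$. The case $x_{LS}=0$ is trivial, and we leave it aside.

We use the following classical facts (see [7], [2, Chapter 7], [6]).

- $w^k\to x_{LS}$.
- The $r^k$ are mutually orthogonal, and $r^k\perp\mathcal K_k$.
- The $A\Delta w^k$ are mutually orthogonal, and $\|A\Delta w^k\|^2=\phi_k-\phi_{k+1}$.
- For $k\le d$, $x_{LS}-w^k=q_k(M)x_{LS}$, where $q_k$ has degree $k$ and $q_k(0)=1$. The zeros of $q_k$ are positive and simple, and those of consecutive polynomials interlace.
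- For $k<d$,

$$\Delta w^k=(\phi_k-\phi_{k+1})\sum_{j=0}^k\frac{r^j}{\|r^j\|^2}. \tag{5}$$

The vectors $M(x_{LS}-z)$, $z\in\mathcal K_k$, are the affine combinations of $r^0,\dots,r^k$. Choosing the shortest one gives the residual smoothing formulas (cf. [18]): for $k<d$,

$$\rho_k^{-2}=\sum_{j=0}^k\|r^j\|^{-2},\qquad z^k=\rho_k^2\sum_{j=0}^k\frac{w^j}{\|r^j\|^2}. \tag{6}$$

Summing by parts and then taking differences, we get

$$w^k-z^k=\rho_k^2\sum_{j<k}\rho_j^{-2}\Delta w^j,\qquad \Delta z^k=(\rho_k^2-\rho_{k+1}^2)\sum_{j\le k}\rho_j^{-2}\Delta w^j. \tag{7}$$

Since $\rho_k\le\|r^k\|\to0$, the averages in (6) converge to $x_{LS}$. By (5) and (7), all scalar products $\langle\Delta z^j,\Delta z^k\rangle$ are nonnegative. Therefore

$$z^k\to x_{LS},\qquad \|x_{LS}-z^k\|\le\|x_{LS}\|,\qquad \sum_j\|\Delta z^j\|^2\le\|x_{LS}\|^2. \tag{8}$$

Let $\mu$ be the spectral measure of $M$ at $x_{LS}$. For $l\ge0$, let $E_l$ be the spectral projection of $M$ for the interval $(2^{-l-1}\|M\|,\,2^{-l}\|M\|]$. We say that $x_{LS}$ has *logarithmic smoothness* $s$ if

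$$\sum_l(1+l)^{2s}\|E_lx_{LS}\|^2<\infty.$$

Any source condition $x_{LS}\in R(M^\nu)$ with $\nu>0$ implies this for every $s$.

When $R(A)$ is closed, $\kappa>1$ denotes from now on any number such that $\|Ax\|\ge\sigma\|x\|$ on $N(A)^\perp$ with $\sigma=\|A\|/\kappa$. As before, $\delta=(\kappa-1)/(\kappa+1)$.

## 3 The length of the CG trajectory

Put

$$L=\sum_j\|\Delta z^j\|,\qquad g(t)=\|M\exp(-tM/2)x_{LS}\|,\qquad \Phi(t)=\int_t^\infty g^2=\int\lambda\exp(-t\lambda)\,d\mu(\lambda).$$

The gradient flow $\dot x=M(x_{LS}-x)$, $x(0)=0$, has length $\frac12\int_0^\infty g$.

**Lemma 1** *We have $L\le\sum_j\|\Delta w^j\|\le\int_0^\infty g(t)\,dt$. Consequently*

$$L\le4\sum_l\|E_lx_{LS}\|, \tag{9}$$

*and, if $R(A)$ is closed,*

$$L\le\big(2+\sqrt{2\ln\kappa}\big)\|x_{LS}\|. \tag{10}$$

**Proof.** The first inequality follows from (7), because $\sum_{k\ge j}(\rho_k^2-\rho_{k+1}^2)=\rho_j^2$.

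Put $t_k=-q_k'(0)$ and let $k<d$. The map $q\mapsto q(M)r^0$ is injective on polynomials of degree at most $k$. So (5) gives

$$\frac{q_k(\lambda)-q_{k+1}(\lambda)}{\lambda}=(\phi_k-\phi_{k+1})\sum_{j\le k}\frac{q_j(\lambda)}{\|r^j\|^2}.$$

Setting $\lambda=0$, and also taking norms in (5), we obtain

$$\phi_k-\phi_{k+1}=\rho_k^2(t_{k+1}-t_k),\qquad \|\Delta w^k\|=\frac{\phi_k-\phi_{k+1}}{\rho_k}=\rho_k(t_{k+1}-t_k). \tag{11}$$

Define $\rho(t)=\rho_k$ on $[t_k,t_{k+1})$, and $\rho(t)=0$ for $t\ge t_d$ if $d<\infty$. Then $\sum_j\|\Delta w^j\|=\int_0^\infty\rho$. The function $\phi(t)=\int_t^\infty\rho^2$ interpolates the values $\phi(t_k)=\phi_k$ linearly. We claim that

$$\phi(t)\le\Phi(t),\qquad t\ge0. \tag{12}$$

To prove this we adapt the argument of [13] and [8]. Let $t=(1-a)t_k+at_{k+1}$ with $0<a\le1$, and put $q=(1-a)q_k+aq_{k+1}$. The polynomial $q$ has $k+1$ positive zeros. Indeed, for $a<1$, interlacing shows that $q$ changes sign between consecutive zeros of $q_{k+1}$ and once more after the last one. The reciprocals of the zeros of $q$ add up to $t$.

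Let $\xi$ be the smallest zero and write $q=(1-\lambda/\xi)\tilde q$. For $j=k,k+1$ we have $(\tilde q-q_j)(M)x_{LS}\in\mathcal K_j$. This vector is orthogonal to $r^j$, so $\int\lambda q_j\tilde q\,d\mu=\phi_j$. Hence

$$\phi(t)=\int\lambda\,q\tilde q\,d\mu.$$

For $\lambda\ge\xi$ we have $q\tilde q\le0$. On $[0,\xi]$ we have $0\le\tilde q\le1$ and $0\le q\le\exp(-t\lambda)$. This proves (12) on these intervals. The remaining cases, $t=0$ and $t\ge t_d$, are immediate.

We now use a majorization argument of Hardy–Littlewood–Pólya type. The function $1/g$ is smooth and increasing, so Tonelli's theorem and (12) give

$$\int_0^\infty\frac{\rho^2}{g}=\frac{\phi(0)}{g(0)}+\int_0^\infty\phi\cdot\Big(\frac1g\Big)'\le\frac{\Phi(0)}{g(0)}+\int_0^\infty\Phi\cdot\Big(\frac1g\Big)'=\int_0^\infty g.$$

Since $2\rho\le g+\rho^2/g$, it follows that $\int\rho\le\int g$.

For (9), integrate the inequality $g(t)\le\sum_l\lambda_l\exp(-t\lambda_l/4)\|E_lx_{LS}\|$, where $\lambda_l=2^{-l}\|M\|$.

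For (10), let $\|x_{LS}\|=1$. For $t\le2/\|M\|$ we have $g(t)\le\|M\|\exp(-t\|M\|/2)$. For $t\ge2/\sigma^2$ we have $g(t)\le\sigma^2\exp(-t\sigma^2/2)$. The integrals of these two bounds over their ranges add up to $2$. Since $\int_0^\infty tg^2\,dt=1$, the Cauchy–Schwarz inequality bounds the integral over the remaining interval by $\sqrt{\ln\kappa^2}$. ∎

The next two lemmas use the Fejér polynomials

$$\mathcal F_j(\lambda)=\frac{\sin^2((j+1)\vartheta)}{(j+1)^2\sin^2\vartheta},\qquad\lambda=\|M\|\sin^2\vartheta.$$

The polynomial $\mathcal F_j$ has degree $j$ and $\mathcal F_j(0)=1$. On $(0,\|M\|]$ it satisfies

$$0\le\mathcal F_j(\lambda)\le\min\Big\{1,\frac{\|M\|}{(j+1)^2\lambda}\Big\}.$$

**Lemma 2** *Let $R(A)$ be closed and $J=\lfloor\kappa\rfloor-1$. For $j\ge J$,*

$$L_j:=\sum_{i\ge j}\|\Delta z^i\|\le45\,\delta^j\|x_{LS}\|.$$

**Proof.** We may assume $j<d$. By (7),

$$L_j\le\|w^j-z^j\|+\sum_{i\ge j}\|\Delta w^i\|.$$

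Since $Aw^j$ is the orthogonal projection of $Ax_{LS}$ onto $A\mathcal K_j$,

$$\sigma\|w^j-z^j\|\le\|A(w^j-z^j)\|\le\|A(x_{LS}-z^j)\|\le\rho_j/\sigma.$$

Also $\rho_i\ge\sigma\sqrt{\phi_i}$ for all $i$. So (11) gives

$$\sum_{i\ge j}\|\Delta w^i\|\le\sum_{j\le i<d}\frac{\phi_i-\phi_{i+1}}{\sigma\sqrt{\phi_i}}\le\frac{2\sqrt{\phi_j}}{\sigma}\le\frac{2\rho_j}{\sigma^2}.$$

Thus $L_j\le3\rho_j/\sigma^2$.

Multiply $\mathcal F_J$ by the Chebyshev polynomial of degree $j-J$ for $[\sigma^2,\|M\|]$, normalized to be $1$ at $0$. The latter is bounded by $2\delta^{j-J}$ on that interval. By the minimality of $\rho_j$,

$$\rho_j\le2\,\frac{\kappa^2\delta^{-J}}{(J+1)^2}\,\sigma^2\delta^j\|x_{LS}\|.$$

The fraction is increasing in $\kappa\in[J+1,J+2]$. At $\kappa=J+2$ it equals

$$\Big(1+\frac1{J+1}\Big)^2\Big(1+\frac2{J+1}\Big)^J\le\Big(1+\frac1{J+1}\Big)^{2J+2}\le\exp(2).$$

Finally, $6\exp(2)<45$. ∎

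**Lemma 3** *For any $A$, the numbers $\psi_k=\|A(x_{LS}-z^k)\|^2$ satisfy $\sum_kk\psi_k<\infty$.*

**Proof.** We may assume $d=\infty$ and $\|M\|=1$. We have $\phi_k\le\int\lambda\mathcal F_k^2\,d\mu$, and the sum

$$\sum_k(k+1)\lambda\min\{1,(k+1)^{-4}\lambda^{-2}\}$$

is bounded uniformly in $\lambda\in(0,1]$. Hence $\sum_kk\phi_k<\infty$. The test polynomial $q_k\mathcal F_k$ gives $\rho_{2k+1}^2\le\rho_{2k}^2\le\phi_k/(k+1)^2$. Hence $\sum_kk^3\rho_k^2<\infty$.

By orthogonality, (7) and (11),

$$\psi_k=\phi_k+\sum_{j<k}\frac{\rho_k^4}{\rho_j^2}(t_{j+1}-t_j)\le\phi_k+t_k\rho_k^2.$$

If $t_k>k^2$, then (12) gives $t_k\rho_k^2\le2\phi(t_k/2)\le2\Phi(k^2/2)$. So in all cases

$$\psi_k\le\phi_k+k^2\rho_k^2+2\Phi(k^2/2).$$

The sum $\sum_kk\Phi(k^2/2)$ is finite, because $\sum_kk\lambda\exp(-k^2\lambda/2)$ is bounded on $(0,1]$. ∎

## 4 Convergence of the hybrid algorithm

Let $e^k=x^k-x^*$.

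**Lemma 4** *For every schedule and every $k\ge1$,*

$$e^k=Q_{k,1}Px^0-(x_{LS}-z^k)-\sum_{j=0}^{k-1}Q_{k,j+1}\Delta z^j. \tag{13}$$

**Proof.** By (4),

$$x^k-z^k=Q_k(x^{k-1}-z^k)=Q_k(x^{k-1}-z^{k-1}-\Delta z^{k-1}). \tag{14}$$

Iterate this relation, and use $z^0=0$ and $Q_{k,1}(I-P)=I-P$. ∎

If all the blocks have closed range and all relaxation parameters are less than $2$, define

$$\nu_k=\sup_i\ \|A_i^\dagger\|^2\sum_{\omega:\,(i,\omega)\in\mathcal I_k}\frac{\omega}{2-\omega},$$

where the pairs are counted with multiplicity. For a single row, $\|A_i^\dagger\|=1/\|A_i\|$.

**Theorem 1** *Suppose that (1) has a solution, that the schedule is admissible, and that one of the following conditions holds.*

*(i) $L<\infty$. This is true if $R(A)$ is closed or $\sum_l\|E_lx_{LS}\|<\infty$, and in particular if $x_{LS}$ has logarithmic smoothness $s>1/2$.*

*(ii) The blocks have closed ranges, all $\omega<2$, and $\nu_k=O(k)$.*

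*Then, for every $x^0\in X$, the KECG iterates converge strongly to $P_{N(A)}(x^0)+x_{LS}$.*

**Proof.** (i) The sufficient conditions follow from Lemma 1 and the Cauchy–Schwarz inequality. The first two terms in (13) tend to zero, by admissibility and (8). For fixed $j$, the vector $Q_{k,j+1}\Delta z^j$ tends to zero and has norm at most $\|\Delta z^j\|$. So the sum tends to zero by dominated convergence.

(ii) Fix $j$. Starting from $\hat x^j=x^j$, run the remaining schedule with the exact right hand side $Ax_{LS}$. All corrections lie in $N(A)^\perp$, so admissibility gives $\hat x^k\to x^*$.

During iteration $k>j$, one step changes the difference $v=x-\hat x$ into

$$v^+=(I-\Pi_i)v+(1-\omega)\Pi_iv+\omega\Pi_iu,\qquad u=z^k-x_{LS}.$$

Since $(1-\omega)^2+\omega(2-\omega)=1$, the Cauchy–Schwarz inequality gives

$$\|v^+\|^2\le\|v\|^2+\frac\omega{2-\omega}\|\Pi_iu\|^2\le\|v\|^2+\frac\omega{2-\omega}\|A_i^\dagger\|^2\|A_iu\|^2.$$

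So iteration $k$ increases $\|v\|^2$ by at most $\nu_k\psi_k$. It follows that

$$\limsup_{k\to\infty}\|e^k\|^2\le\sum_{k>j}\nu_k\psi_k.$$

By Lemma 3, the right hand side tends to zero as $j\to\infty$. ∎

For cyclic sweeps through finitely many blocks with closed ranges and a fixed $\omega\in(0,2)$, the sequence $\nu_k$ is constant. Thus Theorems 3 and 4 of [16] extend to this setting with no assumption on $R(A)$ or on the smoothness of $x_{LS}$.

**Theorem 2** *Let $R(A)$ be closed, let $\delta\le\alpha\le1$, and suppose that $\|Q_jP\|\le\alpha$ for all $j$. Then, for every $k\ge1$, with $W$ from (3),*

$$\|e^k\|\le\alpha^k\big(\|Px^0\|+64\,W\|x_{LS}\|\big).$$

*Moreover, for every schedule, $\sup_k\|e^k\|\le\|Px^0\|+(2+\sqrt{2\ln\kappa})\|x_{LS}\|$.*

**Proof.** The last assertion follows from (13), (10) and $\|x_{LS}-z^k\|\le L_k$.

For the first one, let $\|x_{LS}\|=1$. By (13), $\|e^k\|\le\alpha^k(\|Px^0\|+\Sigma)$, where

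$$\Sigma=\sum_{j<k}\alpha^{-j}\|\Delta z^j\|+\alpha^{-k}\|x_{LS}-z^k\|.$$

Put $\Lambda=\sqrt{\min\{k,1+\ln\kappa\}}\ge1$. By (8) and (10),

$$\sum_{j<k}\|\Delta z^j\|\le\min\{\sqrt k,\,2+\sqrt{2\ln\kappa}\}\le\sqrt6\,\Lambda.$$

For $j\le J$ we have $\alpha^{-j}\le\delta^{-J}\le\exp(2)$. If $k\le J$, it follows that $\Sigma\le19\Lambda+8$.

If $k>J$, the terms with $j<J$ contribute at most $19\Lambda$. By summation by parts and Lemma 2, the rest is at most

$$\sum_{j=J}^{k-1}\alpha^{-j}(L_j-L_{j+1})+\alpha^{-k}L_k=\alpha^{-J}L_J+(1-\alpha)\sum_{j=J+1}^k\alpha^{-j}L_j\le45+45(1-\alpha)\sum_{j=0}^{k-1}\Big(\frac\delta\alpha\Big)^j.$$

In both cases $\Sigma\le64W$. ∎

**Remark 1** For a fixed matrix, CG terminates after at most $\operatorname{rank}(A)$ steps, so Theorem 1 is then elementary. The new information for matrices is Theorem 2, which does not depend on the dimensions and applies before termination.

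**Remark 2** The argument for Theorem 1(i) applies to any sequence $z^k\to x_{LS}$ in $N(A)^\perp$ that starts at $0$ and has finite length. Consider KE for a matrix, and let every column be used infinitely often, with relaxation parameters in a compact subset of $(0,2)$. Then $z^k=A^\dagger(b-y^k)\to x_{LS}$ by [1]. Güntürk and Thao [4] proved that such relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, have summable step lengths. Hence KE converges for every such column control and every admissible row schedule. This gives convergence, though not a rate, for the more general controls raised in [17, §5].

## 5 Worst-case examples

All the examples come from one bidiagonal model. Let $v_0,v_1,\dots$ be the standard basis of $\mathbb R^n$ or $\ell^2$, and let $Sv_j=v_{j+1}$. Choose numbers $c_j>0$ and $1=\tau_0>\tau_1>\cdots$, with $\tau_j\to0$ in $\ell^2$. In $\mathbb R^n$ we set $v_n=0$ and $\tau_n=0$. Let $B$ have the rows

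$$B_j=\frac{\tau_jv_j-\tau_{j+1}v_{j+1}}{\sqrt{c_j\tau_j}},$$

and put

$$M=B^*B,\qquad \Delta w^j=c_j\sum_{i\le j}\frac{\tau_j}{\tau_i}v_i,\qquad x_{LS}=\sum_j\Delta w^j. \tag{15}$$

In each case below, $B$ is bounded and injective, and the series converges. Direct multiplication gives $M\Delta w^j=\tau_jv_j-\tau_{j+1}v_{j+1}$. Hence $Mx_{LS}=v_0$ and $\mathcal K_k=\operatorname{span}\{v_0,\dots,v_{k-1}\}$. The sum $\sum_{j<k}\Delta w^j$ lies in $\mathcal K_k$ and has residual $\tau_kv_k\perp\mathcal K_k$. So the vectors in (15) are indeed the CG increments, and $\|r^k\|=\tau_k$. By (7), all $\Delta z^j$ have nonnegative coordinates.

In the special case $\tau_j=\theta^j$, we have $B=\operatorname{diag}\big(\sqrt{\theta^j/c_j}\big)(I-\theta S^*)$. Formulas (6), (7) and Young's convolution inequality then give

$$1-\frac{\rho_{j+1}^2}{\rho_j^2}\ge1-\theta^2,\qquad \langle\Delta z^j,v_j\rangle\ge(1-\theta^2)c_j,\qquad \|x_{LS}\|\le\frac{\|c\|_2}{1-\theta}. \tag{16}$$

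We shall also rotate vectors by many projections through small angles. This device is familiar from the study of products of projections (see e.g. [10]).

**Theorem 3** *Let $k\ge1$, $\kappa>1$ and $\delta\le\alpha<1$. There exist a matrix $A$ with $k+1$ columns and a vector $b\notin R(A)$ with the following properties. The matrix has full column rank, condition number at most $\kappa$, and unit rows with at most two nonzero entries. Its cyclic unrelaxed sweep satisfies $\|Q\|=\alpha$. For $x^0=0$,*

$$\|e^k\|\ge\tfrac1{50}\,W\alpha^k\|x_{LS}\|>0.$$

**Proof.** Take $n=k+1$, $\tau_j=\theta^j$ for $j<n$, and $c_j=\theta^{\max\{0,\,j-p+1\}}$. Here $0<\theta\le\delta$ and $1\le p\le k$ will be chosen so that

$$\frac{1+\theta}{1-\theta}\,\theta^{-(p-1)/2}\le\kappa. \tag{17}$$

Since $S$ is nilpotent, $\|I-\theta S^*\|<1+\theta$. So the condition number of $B$ is strictly less than $\kappa$.

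*The matrix.* Choose angles $0=\vartheta_0\le\dots\le\vartheta_m=\pi/2$, one of which is $\operatorname{arccot}\theta$, such that

$$\prod_l\cos(\vartheta_{l+1}-\vartheta_l)=\alpha.$$

This is possible by continuity. The coarsest such partition gives the product $\theta/(1+\theta^2)<\alpha$, and fine partitions give products close to $1$.

For $i=n-2,\dots,0$ in this order, list the rows $\sin\vartheta_l\,v_i-\cos\vartheta_l\,v_{i+1}$, $l=0,\dots,m$. The projections for one value of $i$ annihilate $v_{i+1}$, send $v_i$ to $\alpha v_{i+1}$, and fix the other basis vectors. So the sweep is $Q=\alpha S$.

Every $B_j$ is parallel to a listed row. Repeat that row $\lceil K\|B_j\|^2\rceil$ times in succession, which does not change $Q$. The resulting matrix satisfies $K^{-1}A^TA\to M$ as $K\to\infty$. Let $b$ be $Ax_{LS}$ plus a nonzero vector of $N(A^T)$.

The iterates $z^1,\dots,z^k$ are unchanged when $M$ is scaled. They depend continuously on $M$, since the Krylov spaces have full dimension. It therefore suffices to show that, for $M=B^*B$ and $Q=\alpha S$, the ratio $\mathcal R=\|e^k\|/(\alpha^k\|x_{LS}\|)$ can be made at least $W/42$.

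By (13), $-e^k$ is a sum of vectors with nonnegative coordinates. Hence

$$-\langle e^k,v_{k-t}\rangle\ge\alpha^k\sum_{t\le j<k}\alpha^{-j}\langle\Delta z^j,v_{j-t}\rangle. \tag{18}$$

*First choice.* Let $\theta=\min\{\delta,1/2\}$, and let $p\le k$ be maximal subject to (17). Then $3p\ge\Lambda^2=\min\{k,1+\ln\kappa\}$. By (16) and (18) with $t=0$,

$$\|e^k\|\ge\tfrac34p\,\alpha^k,\qquad\|x_{LS}\|\le2\sqrt{4p/3}.$$

So $\mathcal R\ge\sqrt p/4\ge\Lambda/7$.

*Second choice.* Let $\theta=\delta$ and $p=1$, and put $u=1/(1-\delta)$. Then $\|x_{LS}\|\le u^{3/2}$. Consider integers $0\le t\le u/2$ and $2u\le j<k$. For $j-t\le l\le j$, formula (6) gives

$$\frac{\rho_j^2}{\rho_l^2}\ge\delta^{2(j-l)}(1-\delta^{2l+2})\ge\tfrac34\,\delta^{2(j-l)}.$$

Also $\langle\Delta w^l,v_{j-t}\rangle=\delta^{2l-j+t}$ and $\delta^t\ge1/2$. So (7) and (16) yield

$$\langle\Delta z^j,v_{j-t}\rangle\ge\tfrac34(1-\delta^2)(t+1)\delta^{j+t}\ge\frac{3(t+1)}{8u}\,\delta^j.$$

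Insert this in (18), and use $\sum_{0\le t\le u/2}(t+1)^2\ge u^3/24$ and $1/u\ge1-\alpha$. We get

$$\mathcal R\ge\frac{1-\alpha}{14}\sum_{2u\le j<k}\Big(\frac\delta\alpha\Big)^j.$$

The indices $j<2u$ contribute at most $3\le3\Lambda$ to $W$. So the better of the two choices satisfies $W\le4\cdot7\mathcal R+14\mathcal R=42\mathcal R$. ∎

The last theorem shows that the additional conditions in Theorem 1 cannot simply be omitted.

**Theorem 4** *In both parts, $x^0=0$ and all relaxation parameters equal $1$.*

*(a) Let $M$ be a bounded, injective, nonnegative operator on $\ell^2$. There is an operator $A$, consisting of single rows, with $A^*A=M$ and the following property. For every $b$ for which (1) has a solution, KECG converges for all admissible schedules if and only if $L<\infty$. The case $L=\infty$ occurs for some $M$ and some $x_{LS}$ of logarithmic smoothness $1/2$.*

*(b) There is a consistent problem with a bounded injective operator of two blocks for which the cyclic KECG iterates are unbounded.*

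**Proof.** (a) Choose orthonormal bases $(h_{p,i})_{i\ge1}$, $p\ge1$, such that the vectors $h_{p,1}$ are dense in the unit sphere. Take the rows $2^{-p/2}M^{1/2}h_{p,i}$. Then $A^*A=M$, and the directions of the rows are dense. Hence every finite product of hyperplane projections is a norm limit of products of row projections. This allows two operations, each to any prescribed accuracy:

- sending a vector $v$ to $\|v\|h$, for a prescribed unit vector $h$, by small rotations in a plane;
- sending finitely many given vectors to zero.

Sufficiency of $L<\infty$ is Theorem 1. Suppose that $L=\infty$. Then all $\Delta z^k\neq0$. By (14), the vectors $a^k=z^{k+1}-x^k$ satisfy

$$a^k=Q_ka^{k-1}+\Delta z^k.$$

We build the schedule in phases $p=1,2,\dots$. In phase $p$, use the first operation with $h=\Delta z^k/\|\Delta z^k\|$, so that

$$\|a^k\|\ge\|a^{k-1}\|+\|\Delta z^k\|-2^{-k}.$$

After finitely many iterations, $\|a^k\|>p$. End the phase with one iteration of the second kind, chosen so that $\|Q_{k,j}v_i\|<1/p$ for $i,j\le p$. Later iterations do not increase these norms, so the schedule is admissible. The sequence $(z^k)$ is bounded and $(a^k)$ is not. Hence $(x^k)$ is unbounded.

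For the last assertion, take (15) with $\theta=1/2$, $\tau_j=\theta^j$ and $c_j=1/((j+2)\ln(j+2))$. By (16), $L\ge\frac34\sum_jc_j=\infty$. Let $D=\operatorname{diag}(\theta^{j/2})$. Since $c_j\le1$,

$$\|Bx\|\ge\|D(I-\theta S^*)x\|\ge(1-\sqrt\theta)\|Dx\|.$$

Thus $M\ge D^2/16$. We have $\ln(1+1/\lambda)=\int_0^1(t+\lambda)^{-1}dt$, and inversion reverses the order of positive operators. As $0\le\langle x_{LS},v_j\rangle\le2c_j$, we conclude that

$$\int\ln(1+1/\lambda)\,d\mu\le\sum_j4c_j^2\ln(1+2^{j+4})<\infty.$$

This is logarithmic smoothness $1/2$.

(b) Take (15) with $\tau_j=2^{-j^2}$ and a sequence $c\in\ell^2$, chosen below, with $2^{-j}\le c_j\le1$. By (15), (6) and (7),

$$\|\Delta w^j-c_jv_j\|\le2\tau_j/\tau_{j-1},\qquad\|w^j-z^j\|\le8(\tau_j/\tau_{j-1})^2\qquad(j\ge1).$$

Hence, with an absolute constant $C_0$,

$$\sum_j\|\Delta z^j-c_jv_j\|\le C_0. \tag{19}$$

Let $C$ be a symmetric positive definite infinite matrix that acts separately on disjoint finite groups of coordinates. Assume that its norm on the group containing $j$ is at most $2^j$. On $X=\ell^2\oplus\ell^2$ define two blocks, coordinatewise, by

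$$A_\pm(x,x')=B(x\pm Cx')/\sqrt2.$$

They are bounded, because $\|B_j\|\le2\cdot2^{(j-j^2)/2}$.

A sequence $y$ with $By=0$ has $\tau_jy_j$ constant. If $y_j=O(2^j)$, this forces $y=0$. Therefore $N(A_\pm)=\{(x,x'):x=\mp Cx'\}$, and $A$ is injective. Moreover,

$$A^*A=B^*B\oplus(BC)^*(BC).$$

So for the solution $(x_{LS},0)$ and the corresponding consistent $b$, the CG part of KECG produces the vectors $(z^k,0)$ of the model.

Suppose that $Ch=\cot\vartheta\,h$ for a unit vector $h$ supported in one group. The plane spanned by $(h,0)$ and $(0,h)$ reduces both projections. In that plane they project onto the lines with directions $(\cos\vartheta,\mp\sin\vartheta)$. Hence the first component of $Q^n(h,0)$ is $T(\vartheta,n)h$, where

$$T(\vartheta,n)=\cos^2\vartheta\,\cos^{2n-1}(2\vartheta).$$

We now choose $C$ and $c$. The norm of triangular truncation on $m\times m$ matrices tends to infinity with $m$ [11]. Every real contraction is a convex combination of orthogonal matrices. So for each $p\ge1$ there are an orthogonal $m\times m$ matrix $U$ and a unit vector $\xi$ with

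$$\Big\|\Big(\sum_{l\le i}U_{il}\xi_l\Big)_{i=1}^m\Big\|\ge4^p.$$

Changing signs of columns, we may assume that all $\xi_l\ge0$.

Choose $n_1,\vartheta_1,n_2,\vartheta_2,\dots,n_m,\vartheta_m$ in this order, with $1\le n_1<\dots<n_m$ and $\vartheta_i\in(0,\pi/4)$. Take each $\vartheta_i$ small enough and each $n_l$ large enough that

$$|T(\vartheta_i,n_l)-\mathbf 1_{l\le i}|\le1/m\qquad\text{for all }i,l.$$

Next choose $k_p$ so large that the indices $j_l=k_p-n_l$ are positive, exceed all indices used for smaller $p$, and satisfy $2^{j_l}\ge\max_i\cot\vartheta_i$. On this group of coordinates, let $C$ have the eigenvectors $h_i=\sum_lU_{il}v_{j_l}$ with eigenvalues $\cot\vartheta_i$. Put $c_{j_l}=2^{-j_l}+2^{-p}\xi_l$. On coordinates outside all these groups, put $C=I$ and $c_j=2^{-j}$. Then $c\in\ell^2$, and all the requirements on $C$ and $c$ hold.

For $k=k_p$, the component of $\sum_{j<k}Q^{k-j}(c_jv_j,0)$ along $(h_i,0)$ is

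$$\sum_lT(\vartheta_i,n_l)\,U_{il}\,c_{j_l}.$$

Replacing $T(\vartheta_i,n_l)$ by $\mathbf 1_{l\le i}$ changes the matrix in this expression by at most $1$ in the Frobenius norm. The terms $2^{-j_l}$ contribute a vector of norm at most $2$. So these components form a vector of norm at least $2^{-p}(4^p-1)-2$. By (13), (8) and (19),

$$\|e^{k_p}\|\ge2^p-3-C_0-\|x_{LS}\|\to\infty.\qquad∎$$

**Final remarks and future work.** For matrices, Theorems 2 and 3 determine the worst-case error of KECG in terms of $k$, $\kappa$ and $\alpha$, up to absolute constants that we have not optimized. In Hilbert space, finite length of the CG trajectory is the exact condition for convergence over all systems of rows with the given normal equations and all admissible schedules. We do not know whether the growth $\nu_k=O(k)$ in Theorem 1(ii) is the largest possible. Rounding errors, and stopping rules for data without a least squares solution, are not treated here.
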